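# Minimax Estimation of Causal Excursion Effects with Missing Outcomes: The Trade-off Between Participants and Decision Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A micro-randomized trial follows $n$ participants over $T$ decision points, with covariates that respond to earlier outcomes. When outcomes are missing at random, doubly robust estimators of the causal excursion effect rely on a product-rate condition for the missingness and outcome models. We ask what accuracy any estimator can reach, and how far decision points can substitute for participants. For nuisance functions of Hölder smoothness $s_e$ and $s_\mu$ in $d$ covariates, we prove that the minimax error for the trial-average effect has exact order

$$(nT)^{-1/2}+\Big[\max\big\{n,\ (nT)^{d/(d+2\min(s_e,s_\mu))}\big\}\Big]^{-(s_e+s_\mu)/d},$$

apart from a logarithm when $\max(s_e,s_\mu)=d/2$. If both smoothness indices are below $d/2$, there is a range of trial lengths over which longer follow-up does not improve the rate at all. For identically distributed participants we determine the rate for the population effect up to a logarithm, which gives sharp trial-length thresholds for root-$n$ and root-$nT$ estimation. A one-pass estimator attains the upper bounds without mixing or density assumptions.

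## 1 Introduction

A micro-randomized trial (MRT) evaluates a mobile health intervention by randomizing each of $n$ participants at each of $T$ decision points (Klasnja et al., 2015). Its usual target is the causal excursion effect (CEE; Boruvka et al., 2018; Qian et al., 2021). In such trials $T$ often exceeds $n$. The covariates are also *endogenous*, meaning that they depend on earlier treatments and outcomes (Qian et al., 2020).

Yu and Qian (2024) gave a doubly robust CEE estimator for outcomes missing at random. With $T$ fixed and nonparametric nuisance fits, they require the product of the two nuisance errors to be $o_p(n^{-1/2})$. They suggest higher-order corrections as a possible remedy for slower fits. Shi and Dempsey (2023) use product-rate conditions in two limits, one with $T$ fixed and one with $n$ fixed. These conditions are sufficient. They do not tell us whether a better estimator exists, or whether the problem is governed by $n$ or by $nT$.

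We answer these questions for Hölder nuisance functions by finding the minimax rate for every pair $(n,T)$. When neither function has smoothness $d/2$ or more, there are up to three regimes. In short trials the error can be as small as with complete data. In trials of intermediate length it depends on $n$ alone. In long trials it decreases again, but more slowly than $(nT)^{-1/2}$. In that last regime, if the two functions are equally smooth, no higher-order correction can improve on the product of the usual regression rates. To our knowledge, this is the first minimax rate for this problem that is joint in $n$ and $T$.

The closest earlier theory concerns independent observations. Robins et al. (2008, 2009) found the root-$n$ threshold $s_e+s_\mu=d/2$. Liu et al. (2017), Newey and Robins (2018) and McClean et al. (2024) developed estimators that need no smoothness of the covariate density. The exponent $(s_e+s_\mu)/d$ is familiar from that work and from fixed-design variance estimation (Cai et al., 2009). Balakrishnan et al. (2023) showed that product rates are optimal when no structure is known, whereas our lower bound holds with known smoothness. For doubly robust and related estimators with adaptive data, see Kato et al. (2020), Lin et al. (2023) and Lee and Ma (2024).

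Our upper bounds use the standard analysis of online gradient descent (Cesa-Bianchi et al., 1996), online balancing (Vovk, 2007; Deshpande et al., 2018) and multiscale features (Gaillard and Gerchinovitz, 2015). Our lower bounds use the classical ambiguity between contagion and heterogeneity (Feller, 1943) and moment matching as in Wu and Yang (2016).

Section 2 defines the model and the estimands, Section 3 presents the estimator, and Section 4 states the theory. Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Notation

Write $[n]=\{1,\dots,n\}$ and $N=nT$. For participant $i\in[n]$ at decision point $t\in[T]$, let $X_{it}$ be the covariates, which include the availability indicator $I_{it}$. Let $A_{it}\in\{0,1\}$ be the treatment and $Y_{it}\in[0,1]$ the immediate proximal outcome. The indicator $R_{it}$ equals 1 when $Y_{it}$ is observed. The observed history is

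$$H_{it}=(X_{i1},A_{i1},R_{i1},R_{i1}Y_{i1},\dots,X_{it}).$$

Let $\mathcal G_t$ be the $\sigma$-field generated by $H_{1t},\dots,H_{nt}$, and let $\mathcal G_{T+1}$ be generated by all the observed data. Three $\mathcal G_t$-measurable quantities are recorded:

- the randomization probability $p_{it}$;
- a summary $Z_{it}\in[0,1]^d$ of the history, such as time, context and recent observed outcomes;
- a weight $\kappa_{it}\in[0,1]$ chosen by the analyst, equal to zero when $I_{it}=0$.

The Hölder ball $\mathcal H(s,L)$ consists of the functions on $[0,1]^d$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Fix $s_e,s_\mu>0$, $L\ge1$ and $c_0\in(0,1/4]$, and put

$$\underline s=\min(s_e,s_\mu),\quad \bar s=\max(s_e,s_\mu),\quad s_+=s_e+s_\mu,\quad K=\max\{n,\ N^{d/(d+2\underline s)}\}.$$

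Positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $(d,s_e,s_\mu,L,c_0)$. The Euclidean norm is $|\cdot|$.

### 2.2 Model and Causal Excursion Effect

**Assumption 1 (Randomization).** Given $\mathcal G_t$, the triples $(A_{it},R_{it},Y_{it})$, $i\in[n]$, are independent, and $\Pr(A_{it}=1\mid\mathcal G_t)=p_{it}$. When $I_{it}=1$, $c_0\le p_{it}\le1-c_0$.

**Assumption 2 (Missing at random).** When $I_{it}=1$, for $a\in\{0,1\}$,

$$\Pr(R_{it}=1\mid\mathcal G_t,A_{it}=a,Y_{it})=e(Z_{it},a),\qquad \mathbb E(Y_{it}\mid\mathcal G_t,A_{it}=a)=\mu(Z_{it},a).$$

**Assumption 3 (Positivity and smoothness).** For each $a$, $e(\cdot,a)\in\mathcal H(s_e,L)$ takes values in $[c_0,1]$, and $\mu(\cdot,a)\in\mathcal H(s_\mu,L)$ takes values in $[0,1]$.

Let $\mathcal P$ be the set of trial distributions satisfying these assumptions. The nuisance functions are shared across decision points, as in the data analysis of Yu and Qian (2024). The covariate dynamics are unrestricted. Participants may have different dynamics or share an adaptive randomization algorithm.

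With $\tau(z)=\mu(z,1)-\mu(z,0)$, the *trial-average effect* and the *population effect* are

$$\theta_N=\frac1N\sum_{i,t}\kappa_{it}\tau(Z_{it}),\qquad \theta=\mathbb E\,\theta_N .$$

Suppose that participants are independent and identically distributed (i.i.d.), with $p_{it}$, $Z_{it}$ and $\kappa_{it}$ given by the same functions of each participant's own history. Under the usual consistency and sequential ignorability conditions, the identity-link CEE moderated by $S_t$ is

$$\mathrm{CEE}(t;s)=\mathbb E\{\tau(Z_t)\mid S_t=s,\ I_t=1\}$$

(Boruvka et al., 2018). For $\kappa_{it}=I_{it}$, therefore, $\theta=T^{-1}\sum_t\Pr(I_t=1)\,\mathrm{CEE}(t)$, where $\mathrm{CEE}(t)$ is the fully marginal effect.

For $v\in[1/T,1]$, let $\mathcal P_{\rm iid}(v)$ consist of these i.i.d. members of $\mathcal P$ that satisfy

$$\mathrm{Var}\Big\{T^{-1}\sum_t\kappa_{1t}\tau(Z_{1t})\Big\}\le v .$$

The choice $v=1$ imposes no restriction. The choice $v=1/T$ describes effects whose variation averages out within a participant.

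## 3 A One-Pass Estimator under Missing at Random

### 3.1 Estimator with Known Nuisance Functions

Fix an arm $a$, and abbreviate $\mu=\mu(\cdot,a)$ and $w=1/e(\cdot,a)$. Suppressing $(i,t)$, define

$$D=\frac{\kappa\,\mathbb 1(A=a)\,R}{p^a(1-p)^{1-a}},\qquad V^w=\kappa,\qquad V^\mu=DY,$$

with $D=0$ when $\kappa=0$. Then $\mathbb E(D\mid\mathcal G_t)=\kappa e(Z,a)$. For $f=w$ and for $f=\mu$, the residual

$$\xi^f=V^f-Df(Z)$$

has mean zero given $\mathcal G_t$. The doubly robust summand for arm $a$ is symmetric in the two nuisance functions:

$$\kappa\mu+wD(Y-\mu)=wV^\mu+\mu V^w-Dw\mu. \tag{3.1}$$

Let $\hat\theta_{\rm or}$ be the average of (3.1) over $(i,t)$ for $a=1$, minus the same average for $a=0$. Up to normalization by the total weight, this *oracle* is the marginal estimator of Yu and Qian (2024) evaluated at the true nuisance functions. It satisfies

$$\hat\theta_{\rm or}=\theta_N+\frac1N\sum_{i,t}\psi_{it}, \tag{3.2}$$

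where $\psi_{it}$ is the difference of $wD(Y-\mu)$ between the two arms. Ordered by $t$ and then by $i$, the $\psi_{it}$ are bounded martingale differences.

### 3.2 Proposed Estimator

For an integer $J\ge0$, set

$$\Omega=\sum_{j=0}^J2^{j(d/2-\bar s)},\qquad \omega_j=2^{j(d/2-\bar s)}/\Omega .$$

At each level $j\le J$, partition $[0,1]^d$ into dyadic cubes $Q$ of side $2^{-j}$, with lower corners $z_Q$. Let $\nu$ range over the $r_0$ multi-indices of total degree less than $\bar s$. The feature vector $\phi(z)$ has coordinates

$$\phi_{j,Q,\nu}(z)=(\omega_j/r_0)^{1/2}\,\mathbb 1(z\in Q)\,\{2^j(z-z_Q)\}^\nu, \tag{3.3}$$

so that $|\phi(z)|\le1$.

> **Algorithm 1.** Choose $\eta_0\in(0,c_0/4]$. Put $K'=K$ if $\bar s<d/2$ and $K'=N$ otherwise, and use (3.3) with $J=\lceil d^{-1}\log_2K'\rceil$. Let $(f,g)=(w,\mu)$ if $s_e\le s_\mu$, and $(f,g)=(\mu,w)$ otherwise.
>
> If $K'=n$, form one *run* of length $q=n$ from each decision point. Otherwise form a single run of length $q=N$, ordered by $t$ and then by $i$. Set $\eta=\eta_0K'/q$.
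>
> **Stage 1.** For each arm and each run, start from $\alpha_0=0$. For $k=1,\dots,q$, compute
> $$\hat f_k=\phi(Z_k)^\top\alpha_{k-1},\qquad r_k=V_k^f-D_k\hat f_k,\qquad \alpha_k=\alpha_{k-1}+\eta\, r_k\,\phi(Z_k). \tag{3.4}$$
>
> **Stage 2.** For each arm, average $\hat f_kV_k^g$ over all $N$ observations. Let $\hat\theta$ be the average for arm 1 minus that for arm 0.

**Remark 3.1.** Only the rougher nuisance function is fitted. The recursion keeps $\sum_kr_k\phi(Z_k)$ small, and this does the work of an augmentation term. Each feature vector has $O(J+1)$ nonzero entries, so the computation takes $O(N\log 2N)$ operations.

**Remark 3.2.** Suppose $\mathrm{CEE}(t;s)=F_t(s)^\top\beta$ with $F_t$ bounded. Then $\mathbb E(\sum_tI_tF_tF_t^\top)\beta=\mathbb E\{\sum_tI_tF_t\tau(Z_t)\}$. The matrix on the left involves no missing data. After rescaling, each coordinate on the right is a difference of two parameters of the form $\theta$, with the positive and negative parts of that coordinate of $I_tF_t$ as weights. Algorithm 1 therefore also applies to moderated effects.

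## 4 Minimax and Asymptotic Theory

We begin with a bound that holds for any feature vector with $|\phi|\le1$ and any step size $0<\eta\le c_0/4$. For a function $f$, define the approximation error

$$\mathcal E_f=\min_\alpha\Big\{\frac{|\alpha|^2}{q\eta}+\|f-\phi^\top\alpha\|_\infty^2\Big\},$$

taking the larger of the values for the two arms.

**Proposition 1 (Distance to the oracle).** Let the trial distribution belong to $\mathcal P$.

(i) With a single run,
$$\mathbb E|\hat\theta-\hat\theta_{\rm or}|\le C\{(\mathcal E_f+\eta)\,\mathcal E_g\}^{1/2}+C\{(\mathcal E_f+\mathcal E_g+\eta)/N\}^{1/2}.$$

(ii) With one run per decision point,
$$\mathbb E|\hat\theta-\hat\theta_{\rm or}|\le C(\mathcal E_f\,\mathcal E_g)^{1/2}+C\{(\mathcal E_f+\mathcal E_g+\eta)/N\}^{1/2}.$$

A single run is longer, which reduces the approximation errors at a given step size, but it has an extra $\eta$ in the leading term. Within one decision point there is no feedback, and a time-reversal argument removes that $\eta$. The main theorem shows that no estimator improves on the better of these two options.

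**Theorem 1 (Minimax rate).** If $\bar s\ne d/2$, then for all $n,T\ge1$,

$$\inf_{\check\theta}\ \sup_{\mathcal P}\ \mathbb E|\check\theta-\theta_N|\ \asymp\ N^{-1/2}+K^{-s_+/d},$$

where the infimum is over all estimators. Algorithm 1 with $\eta_0=c_0/4$ attains this rate. The lower bound holds already for independent participants, binary outcomes, $p_{it}=1/2$, $\kappa_{it}=1$ and known covariate dynamics. If $\bar s=d/2$, the lower bound is unchanged and the upper bound holds with an extra factor $\log 2N$.

When $\bar s>d/2$, the rate is $N^{-1/2}$ for every $n$ and $T$. When $\bar s<d/2$, it is as follows.

| Trial length | Minimax rate |
|---|---|
| $T\le n^{2s_+/d-1}$ | $(nT)^{-1/2}$ |
| $n^{2s_+/d-1}\le T\le n^{2\underline s/d}$ | $n^{-s_+/d}$ |
| $T\ge n^{2\underline s/d}$ | $(nT)^{-s_+/(d+2\underline s)}$ |

For example, take Lipschitz functions of three covariates. The error falls as $(nT)^{-1/2}$ until $T=n^{1/3}$, stays at $n^{-2/3}$ until $T=n^{2/3}$, and then falls as $(nT)^{-2/5}$.

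Assuming identically distributed participants does not change these exponents.

**Theorem 2 (Population effect).** If $\bar s\neq d/2$, then for all $n,T\ge1$ and $v\in[1/T,1]$,

$$c\Big\{\sqrt{v/n}+(K\log 2K)^{-s_+/d}\Big\}\le\inf_{\check\theta}\sup_{\mathcal P_{\rm iid}(v)}\mathbb E|\check\theta-\theta|\le C\Big\{\sqrt{v/n}+K^{-s_+/d}\Big\}.$$

Algorithm 1 with $\eta_0=c_0/4$ attains the upper bound.

**Corollary 1 (Sharp trial lengths).** Let $\bar s<d/2$, let $T=\lceil n^\gamma\rceil$ for a fixed $\gamma\ge0$, and let $n\to\infty$.

(i) The population effect can be estimated at rate $n^{-1/2}$ over $\mathcal P_{\rm iid}(1)$ if and only if
$$s_+\ge d/2\qquad\text{or}\qquad\gamma\ge\frac{d-2\bar s}{2s_+}.$$

(ii) It can be estimated at rate $(nT)^{-1/2}$ over $\mathcal P_{\rm iid}(1/T)$ if and only if $\gamma\le 2s_+/d-1$.

Thus long follow-up restores root-$n$ estimation at any positive smoothness, while root-$nT$ estimation needs short follow-up. The next result isolates the roles of feedback and of pooling over time.

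**Corollary 2 (Two comparison models).** Let $\bar s<d/2$.

(i) If all $Z_{it},p_{it},\kappa_{it}$ are fixed in advance and the $N$ triples $(A_{it},R_{it},Y_{it})$ are independent, the minimax rate for $\theta_N$ is $N^{-1/2}+N^{-s_+/d}$.

(ii) If $\mathcal P$ is enlarged so that $e$ and $\mu$ may change arbitrarily with $t$, subject to Assumption 3 at each $t$, the rate is $N^{-1/2}+n^{-s_+/d}$.

Feedback therefore reduces the effective sample size in the second term from $N$ to $K$. Knowing that the nuisance functions are shared over time improves the rate only once $T$ exceeds $n^{2\underline s/d}$.

**Theorem 3 (Asymptotic normality).** Let $\bar s<d/2$. Consider a sequence of trials with $n\to\infty$, and let $\eta_0\to0$ sufficiently slowly.

(i) Suppose the trials belong to $\mathcal P_{\rm iid}(1)$ and $K^{-s_+/d}=o(n^{-1/2})$. Let $U_i=T^{-1}\sum_t\{\kappa_{it}\tau(Z_{it})+\psi_{it}\}$. If $\sigma_n^2=\mathrm{Var}(U_1)$ is bounded away from zero, then $\sqrt n(\hat\theta-\theta)/\sigma_n\to_d \mathcal N(0,1)$.

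(ii) Suppose the trials belong to $\mathcal P$ and $n^{-s_+/d}=o(N^{-1/2})$. If $N^{-1}\sum_{i,t}\mathbb E(\psi_{it}^2\mid\mathcal G_t)\to_p\sigma^2$ for a constant $\sigma^2>0$, then $\sqrt N(\hat\theta-\theta_N)/\sigma\to_d\mathcal N(0,1)$.

To estimate the variances, run Stage 1 for both $w$ and $\mu$, truncate the fits to $[1,1/c_0]$ and $[0,1]$, and substitute them into $U_i$ and $\psi_{it}$. The sample variance of the $\hat U_i$ is consistent in (i), and $N^{-1}\sum\hat\psi_{it}^2$ is consistent in (ii).

Part (i) also covers $\bar s\ge d/2$, because the smoothness indices can then be lowered so that $\bar s<d/2<s_+$.

**Remark 4.1 (Higher-order corrections).** If $s_e=s_\mu=s<d/2$ and $T\ge n^{2s/d}$, the minimax rate is $N^{-2s/(d+2s)}$. This is the product of the two usual regression rates for $N$ observations, so no correction of any order can improve on that product.

The lower bound compares two explanations of a participant's stay in one context. In the first, the context has a fixed, unknown tendency toward both responding and higher outcomes. In the second, the context has no such tendency, but the participant forms a habit, recorded in one covariate. If the habit evolves as a posterior mean would, the two explanations give exactly the same observed data. They imply different values for the missing outcomes.

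## 5 Discussion

We have determined how participants and decision points contribute to estimating a CEE from incomplete outcomes. If $\bar s\neq d/2$, error $\epsilon$ for the trial-average effect is achievable, up to constants, exactly when $nT\ge\epsilon^{-2}$ and

$$n\ge\epsilon^{-d/s_+}\qquad\text{or}\qquad nT\ge\epsilon^{-(d+2\underline s)/s_+}.$$

A sample size calculation based only on the oracle variance misses this second requirement.

The results are worst-case over covariate dynamics, and fast mixing or a smooth covariate density may permit better rates. Logarithmic gaps remain in Theorem 2 and at $\bar s=d/2$. Algorithm 1 uses the smoothness indices, and we have not studied adaptation to them or numerical performance.

We considered the immediate proximal outcome. Outcomes measured over several decision points, under excursions that alter later treatments, would need a separate analysis.

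## Supplementary Material

### A Proof of Proposition 1

Fix an arm and a run. Write $\phi_k=\phi(Z_k)$, $f_k=f(Z_k)$, $g_k=g(Z_k)$ and $\Delta_k=\hat f_k-f_k$, so that $r_k=\xi_k^f-D_k\Delta_k$.

If observation $k$ is $(i,t)$, let $\mathcal F_k$ be generated by $\mathcal G_t$ and the observations $(j,t)$ with $j<i$. We have $0\le D_k\le1/c_0$, $|\xi_k^f|+|\xi_k^g|\le C\kappa_k$ and $\mathbb E(D_k\mid\mathcal F_k)\ge c_0\kappa_k$. Hence, for $\xi_k=\xi_k^f$ or $\xi_k^g$,

$$\mathbb E(\xi_k\mid\mathcal F_k)=0,\qquad \mathbb E(\xi_k^2\mid\mathcal F_k)\le C\,\mathbb E(D_k\mid\mathcal F_k). \tag{A.1}$$

By Assumption 1, (A.1) also holds if we condition on $\mathcal G_t$ and the observations $(j,t)$ with $j>i$.

Subtracting (3.1) from the summand of the estimator gives

$$\hat f_kV_k^g-(f_kV_k^g+g_kV_k^f-D_kf_kg_k)=\Delta_k\xi_k^g-r_kg_k. \tag{A.2}$$

**Step 1: the fitting error.** Let $\alpha^f$ and $\alpha^g$ be the minimizers defining $\mathcal E_f$ and $\mathcal E_g$ for this arm. Put $u_k=\phi_k^\top(\alpha_{k-1}-\alpha^f)$ and $b_k=\phi_k^\top\alpha^f-f_k$. Then $\Delta_k=u_k+b_k$, so $-2\Delta_ku_k\le b_k^2-\Delta_k^2$. Since $|\phi_k|\le1$ and $\eta D_k\le1/4$,

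$$\begin{aligned}|\alpha_k-\alpha^f|^2-|\alpha_{k-1}-\alpha^f|^2&\le2\eta r_ku_k+\eta^2r_k^2\\&\le2\eta\xi_k^fu_k+2\eta^2(\xi_k^f)^2+\eta D_kb_k^2-\tfrac12\eta D_k\Delta_k^2 .\end{aligned}$$

Define

$$W=\frac{|\alpha_q|^2}{q\eta}+\frac1q\sum_kD_k\Delta_k^2 .$$

Sum the preceding inequality, divide by $q\eta$, and use $|\alpha_q|^2\le2|\alpha_q-\alpha^f|^2+2|\alpha^f|^2$. Since $u_k$ is $\mathcal F_k$-measurable,

$$\mathbb EW\le C(\mathcal E_f+\eta). \tag{A.3}$$

Call the recursion *noiseless* if its input $V_k^f$ is replaced by $D_kf_k$. The same calculation with $\xi^f_k=0$ gives, for every realization and every ordering of the observations,

$$W\le C\mathcal E_f\qquad\text{for the noiseless recursion.} \tag{A.4}$$

**Step 2: balance.** Let $b_k'=g_k-\phi_k^\top\alpha^g$. Because $\sum_kr_k\phi_k=\alpha_q/\eta$,

$$\sum_kr_kg_k=\frac{\alpha_q^\top\alpha^g}{\eta}-\sum_kD_k\Delta_kb_k'+\sum_k\xi_k^fb_k' .$$

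The Cauchy–Schwarz inequality yields

$$\Big|\frac1q\sum_kr_kg_k\Big|\le C(W\mathcal E_g)^{1/2}+\Big|\frac1q\sum_k\xi_k^fb_k'\Big|. \tag{A.5}$$

By (A.1) and (A.3),

$$\mathbb E\Big(\sum_k\xi_k^fb_k'\Big)^2\le Cq\,\mathcal E_g,\qquad\mathbb E\Big(\sum_k\Delta_k\xi_k^g\Big)^2\le Cq(\mathcal E_f+\eta). \tag{A.6}$$

Combining (A.2), (A.3), (A.5) and (A.6) with $q=N$ proves part (i).

**Step 3: time reversal.** Now let the run consist of the $n$ observations at decision point $t$. Given the $D_k$ and $\phi_k$, recursion (3.4) is linear in its inputs. Write $r_k=r_k'+r_k''$, where $r'$ arises from the inputs $D_kf_k$ and $r''$ from the inputs $\xi_k^f$. Applying (A.4) and (A.5) to the noiseless recursion gives

$$\Big|\frac1n\sum_kr_k'g_k\Big|\le C(\mathcal E_f\mathcal E_g)^{1/2}. \tag{A.7}$$

To handle $r''$, run the noiseless recursion for $g$ in reverse order. Set $\tilde\alpha_{n+1}=0$ and, for $k=n,\dots,1$,

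$$\tilde\Delta_k=\phi_k^\top\tilde\alpha_{k+1}-g_k,\qquad\tilde\alpha_k=\tilde\alpha_{k+1}-\eta D_k\tilde\Delta_k\phi_k .$$

By (A.4), $\sum_kD_k\tilde\Delta_k^2\le Cn\mathcal E_g$. Expanding the two recursions shows that

$$g_k=-\tilde\Delta_k-\eta\sum_{l>k}\phi_k^\top\phi_l\,D_l\tilde\Delta_l,\qquad \xi_l^f=r_l''+\eta D_l\sum_{k<l}\phi_l^\top\phi_k\,r_k'' .$$

Multiplying the first identity by $r_k''$, summing, and using the second identity, we obtain

$$\sum_kr_k''g_k=-\sum_l\tilde\Delta_l\,\xi_l^f. \tag{A.8}$$

All the $Z_k$ in this run are $\mathcal G_t$-measurable, so $\tilde\Delta_l$ depends only on $\mathcal G_t$ and $D_{l+1},\dots,D_n$. By the reversed form of (A.1), the terms on the right of (A.8) are martingale differences in reverse order. Their sum has mean zero given $\mathcal G_t$, and its second moment is at most $C\,\mathbb E\sum_lD_l\tilde\Delta_l^2\le Cn\mathcal E_g$.

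The sum of (A.2) over the run is therefore $M_t-\sum_kr_k'g_k$, where

$$M_t=\sum_k(\Delta_k\xi_k^g+\tilde\Delta_k\xi_k^f),\qquad\mathbb E(M_t\mid\mathcal G_t)=0,\qquad\mathbb EM_t^2\le Cn(\mathcal E_f+\mathcal E_g+\eta).$$

Each $M_t$ is $\mathcal G_{t+1}$-measurable, so $M_1,\dots,M_T$ are uncorrelated. Summing over $t$, dividing by $N$ and using (A.7) proves part (ii). ∎

The proof of (ii) allows $f$ and $g$ to depend on $t$, with $\mathcal E_f$ and $\mathcal E_g$ replaced by their maxima over $t$.

### B Proofs of the Upper Bounds and Theorem 3

**Lemma B.1.** Let $F\in\mathcal H(s,L')$ with $s\le\bar s$. For the features (3.3), there is a vector $\alpha$ such that

$$\|F-\phi^\top\alpha\|_\infty\le C2^{-Js},\qquad|\alpha|\le C\,\Omega\,2^{J(\bar s-s)},$$

where $C$ may also depend on $s$ and $L'$.

*Proof.* On each cube $Q$ of level $j$, let $F_j$ be the Taylor polynomial of $F$ at $z_Q$ of degree $\lceil s\rceil-1$. Put $F_{-1}=0$. Then $\|F-F_j\|_\infty\le C2^{-js}$.

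On each cube of level $j$, $F_j-F_{j-1}$ is a polynomial bounded by $C2^{-js}$. All norms on polynomials of a fixed degree are equivalent, so its coefficients in the monomials $\{2^j(z-z_Q)\}^\nu$ are at most $C2^{-js}$. Thus $F_J=\sum_{j\le J}(F_j-F_{j-1})=\phi^\top\alpha$, with

$$|\alpha|^2\le C\sum_{j\le J}\frac{2^{j(d-2s)}}{\omega_j}=C\Omega\sum_{j\le J}2^{j(d/2-\bar s)}2^{2j(\bar s-s)}\le C\Omega^22^{2J(\bar s-s)}.\qquad∎$$

**Upper bounds in Theorems 1 and 2.** Since $e\ge c_0$, the function $w=1/e$ lies in $\mathcal H(s_e,C)$. Hence $f$ has smoothness $\underline s$ and $g$ has smoothness $\bar s$.

Suppose first that $\bar s<d/2$. Then $\Omega\le C2^{J(d/2-\bar s)}$, $2^{Jd}\asymp K$ and $q\eta=\eta_0K$. Lemma B.1 gives

$$\mathcal E_f\le C\eta_0^{-1}K^{-2\underline s/d},\qquad\mathcal E_g\le C\eta_0^{-1}K^{-2\bar s/d}.$$

If $K=n$, apply Proposition 1(ii). Otherwise $N=K^{1+2\underline s/d}$, so $\eta=\eta_0K^{-2\underline s/d}$, and we apply Proposition 1(i). In both cases,

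$$\mathbb E|\hat\theta-\hat\theta_{\rm or}|\le C\eta_0^{-1}K^{-s_+/d}+CN^{-1/2}\big(\eta_0+\eta_0^{-1}K^{-2\underline s/d}\big)^{1/2}. \tag{B.1}$$

Suppose next that $\bar s\ge d/2$ and $\eta_0=c_0/4$. There is a single run, and $q\eta\asymp N$. Taking $\alpha=0$ shows that $\mathcal E_f$ and $\mathcal E_g$ are bounded, and Lemma B.1 gives $\mathcal E_g\le C\Omega^2/N$. By Proposition 1(i), $\mathbb E|\hat\theta-\hat\theta_{\rm or}|\le C\Omega N^{-1/2}$. Here $\Omega\le C$ if $\bar s>d/2$, and $\Omega\le C\log2N$ if $\bar s=d/2$.

By (3.2), $\mathbb E|\hat\theta_{\rm or}-\theta_N|\le CN^{-1/2}$, which completes the upper bound in Theorem 1. Over $\mathcal P_{\rm iid}(v)$, both $\mathbb E|\theta_N-\theta|$ and $N^{-1/2}$ are at most $\sqrt{v/n}$. This gives the upper bound in Theorem 2. ∎

**Proof of Theorem 3.** If $\eta_0\to0$ slowly enough, (B.1) is $o(n^{-1/2})$ in case (i) and $o(N^{-1/2})$ in case (ii). It therefore suffices to consider $\hat\theta_{\rm or}$.

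In (i), $\hat\theta_{\rm or}$ is the average of the uniformly bounded i.i.d. variables $U_i$, which have mean $\theta$, and Lindeberg's theorem applies. In (ii), (3.2) has bounded martingale differences whose average conditional variance converges to $\sigma^2$, and the martingale central limit theorem applies.

Finally, (A.3) holds for the fit of either nuisance function. Thus $N^{-1}\sum\mathbb E(\kappa_k\Delta_k^2)\to0$ for both, and truncation does not increase these errors. It follows that $n^{-1}\sum_i\mathbb E|\hat U_i-U_i|\to0$ and $N^{-1}\sum_{i,t}\mathbb E|\hat\psi_{it}-\psi_{it}|\to0$. All these variables are bounded. The variance estimators are then consistent by the weak laws for independent variables and for martingale differences. ∎

### C Proofs of the Lower Bounds

Throughout this section $X_{it}=Z_{it}$, participants are always available, $\kappa_{it}=1$ and $p_{it}=1/2$. The outcome is binary and is conditionally independent of $R_{it}$ given the history and the treatment. In arm 0, $e=\mu=1/2$.

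#### C.1 Two Explanations of One Episode

Given an integer $B\ge1$, take $B$ cells of the regular grid on $[0,1]^d$ with side $h=1/\lceil B^{1/d}\rceil$. Denote their centers by $z_1,\dots,z_B$. For a small constant $c_1\le1/8$, set

$$\varepsilon_e=c_1h^{s_e},\qquad\varepsilon_\mu=c_1h^{s_\mu},\qquad\delta=\varepsilon_e\varepsilon_\mu\asymp B^{-s_+/d}.$$

Fix a smooth function $\varphi:\mathbb R^d\to[0,1]$ that has compact support in $(-1/2,1/2)^d$ and equals 1 on $[-1/4,1/4]^d$. Give each cell a type in $\{+,-,0\}$. On cell $j$, with $y=(z-z_j)/h$, define

$$\chi(z)=\begin{cases}\pm\varphi(y)&\text{for type }\pm,\\4y_1\varphi(y)&\text{for type }0.\end{cases}$$

Put $\chi=0$ elsewhere, so that $|\chi|\le2$. Let

$$e(z,1)=\frac{1+\varepsilon_e\chi(z)}2,\qquad\mu(z,1)=\frac12+\tau_*\{\chi(z)\},\qquad\tau_*(x)=\frac{\varepsilon_\mu x}{2(1+\varepsilon_ex)}.$$

On each cell, $e-1/2$ and $\mu-1/2$ are $c_1h^{s_e}$ and $c_1h^{s_\mu}$ times compactly supported smooth functions of $y$. The derivatives of those functions are bounded uniformly in $h$ and $c_1$. Assumption 3 therefore holds for every assignment of types when $c_1$ is small enough.

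At a point where $\chi=x$, the observation $o=(A,R,RY)$ has probability

$$P_x(o)=P_0(o)\{1+x\zeta(o)\}. \tag{C.1}$$

Here $\zeta=0$ if $A=0$. If $A=1$, then $\zeta$ equals $-\varepsilon_e$ for a missing outcome, $\varepsilon_e+\varepsilon_\mu$ for an observed 1, and $\varepsilon_e-\varepsilon_\mu$ for an observed 0.

An *episode* in cell $j$ consists of $m$ consecutive decision points of one participant. Its covariates are

$$Z_u=z_j+(hx_u/4,0,\dots,0),\qquad x_1=0,\qquad x_{u+1}=\frac{x_u+\zeta(o_u)}{1+x_u\zeta(o_u)} .$$

This rule keeps $|x_u|<1$ and does not depend on the type of the cell. During the episode, $\chi(Z_u)$ equals $\pm1$ for type $\pm$ and equals $x_u$ for type 0.

Let $Q_+,Q_-,Q_0$ be the laws of $(o_1,\dots,o_m)$ under the three types. Let $\tau_+,\tau_-,\tau_0$ be the corresponding expectations of $m^{-1}\sum_u\tau(Z_u)$, and put $\bar\tau=(\tau_++\tau_-)/2$. Note that $|\tau(Z_u)|\le\varepsilon_\mu$.

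**Lemma C.1.** We have $Q_0=(Q_++Q_-)/2$. If $m(\varepsilon_e+\varepsilon_\mu)^2\le1/16$, then $\tau_0-\bar\tau\ge\delta/3$.

*Proof.* Let $L_u^\pm=\prod_{l<u}\{1\pm\zeta(o_l)\}$. By induction,

$$x_u=\frac{L_u^+-L_u^-}{L_u^++L_u^-},\qquad L_{u+1}^++L_{u+1}^-=(L_u^++L_u^-)\{1+x_u\zeta(o_u)\}.$$

Thus $\prod_{u\le m}\{1+x_u\zeta(o_u)\}=(L_{m+1}^++L_{m+1}^-)/2$. Together with (C.1), this proves the first claim.

Under $Q_0$, the conditional mean of $x_{u+1}$ is $\sum_oP_0(o)\{x_u+\zeta(o)\}=x_u$. So $x_u$ is a martingale, and its increments are at most $2(\varepsilon_e+\varepsilon_\mu)$ in absolute value. It follows that $\mathbb Ex_u=0$ and $\mathbb Ex_u^2\le1/4$. Since

$$\tau_*(x)=\frac{\varepsilon_\mu x}2-\frac{\delta x^2}{2(1+\varepsilon_ex)}$$

and $1+\varepsilon_ex_u\ge3/4$, we get $\tau_0\ge-\delta/6$. Direct calculation gives $\bar\tau=-\delta/\{2(1-\varepsilon_e^2)\}\le-\delta/2$. ∎

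For both theorems, choose

$$m=\lfloor N/K\rfloor,\qquad M=\lfloor T/m\rfloor,\qquad n'=nM.$$

Because $n\le K\le N$, we have $1\le m\le T$, $mM/T\ge1/2$ and $K/2\le n'\le2K$. Each participant completes $M$ episodes and spends any remaining decision points at $Z=0$, where $\chi=0$.

Whenever $B\ge n'$, the inequality $K^{1+2\underline s/d}\ge N$ gives

$$m(\varepsilon_e+\varepsilon_\mu)^2\le4c_1^2\,(N/K)\,(K/2)^{-2\underline s/d}\le1/16 \tag{C.2}$$

for small enough $c_1$.

#### C.2 Lower Bound in Theorem 1

Take $B=n'$ and assign each episode its own cell in advance. Compare the distribution in which all cells have type 0 with the mixture in which the types are independent uniform signs. Write $\mathbb E_0$ and $\mathbb E_1$ for the two expectations.

By Lemma C.1, the observed data have the same law in both cases. Any estimator with finite risk therefore satisfies $\mathbb E_0\check\theta=\mathbb E_1\check\theta$, and so

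$$\mathbb E_0|\check\theta-\theta_N|+\mathbb E_1|\check\theta-\theta_N|\ge\mathbb E_0\theta_N-\mathbb E_1\theta_N=\frac{mM}T(\tau_0-\bar\tau)\ge\frac\delta6 .$$

The minimax risk is thus at least $\delta/12\ge cK^{-s_+/d}$.

For the other term, take $Z\equiv0$ and $e\equiv1/2$, and let $\mu(\cdot,1)$ be the constant $1/2$ or $1/2+N^{-1/2}/4$. The two data laws have bounded Kullback–Leibler divergence, so Le Cam's two-point inequality gives the bound $cN^{-1/2}$. ∎

#### C.3 Lower Bound in Theorem 2

**The term $\sqrt{v/n}$.** Let $e\equiv1/2$ and $\mu(z,1)=1/2+z^{(1)}/4$, where $z^{(1)}$ is the first coordinate. Divide each participant's follow-up into $M'=\lfloor T/m'\rfloor$ blocks of length $m'=\lfloor vT\rfloor$. Independently in each block, hold $Z$ at $(1,0,\dots,0)$ with probability $\pi$ and at 0 otherwise. Put $Z=0$ at any remaining decision points.

The variance in the definition of $\mathcal P_{\rm iid}(v)$ is at most $M'(m'/T)^2\le v$. The target is $\theta=(m'M'/T)\pi/4$, and the likelihood depends on $\pi$ only through $nM'$ Bernoulli draws. The two-point inequality gives a lower bound $c(nM')^{-1/2}\ge c\sqrt{v/(2n)}$.

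This proves the theorem if $\bar s>d/2$, since then $K^{-s_+/d}\le N^{-1/2}$. It also proves the theorem if $K$ is bounded, since then $N$ is bounded. Assume from now on that $\bar s<d/2$. Limits below are taken as $K\to\infty$ and are uniform in $n$, $T$ and $v$.

To make the participants i.i.d., let every episode choose its cell independently, with probabilities $\pi_1,\dots,\pi_B$. Given these probabilities and the cell types, the $n'$ episodes are i.i.d. By (C.2),

$$\mathrm{Var}\Big\{T^{-1}\sum_t\tau(Z_{1t})\Big\}\le M(m\varepsilon_\mu/T)^2\le1/T,$$

so every such distribution belongs to $\mathcal P_{\rm iid}(v)$. A cell visited twice may now reveal its type. We hide this information by matching moments.

**Step 1: two measures.** Put $\ell=\lceil2\log_2n'\rceil\ge2$, $\lambda_-=1/(12\ell)$ and $\lambda_+=\ell/12$. Let $\mathsf T_\ell$ be the Chebyshev polynomial of degree $\ell$. By Chebyshev's extremal theorem, the smallest supremum norm on $[\lambda_-,\lambda_+]$ of a polynomial of degree at most $\ell$ that equals 1 at zero is

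$$1\Big/\mathsf T_\ell\Big(\frac{\ell^2+1}{\ell^2-1}\Big)\ \ge\ \Big(\frac{\ell-1}{\ell+1}\Big)^\ell\ \ge\ \frac19 .$$

This is the distance from the constant 1 to the span of $\lambda,\dots,\lambda^\ell$. By the Hahn–Banach and Riesz representation theorems, there are nonnegative measures $\nu_0,\nu_1$ on $[\lambda_-,\lambda_+]$, with masses $a_0,a_1$, such that

$$a_0+a_1=1,\qquad a_0-a_1\ge\tfrac19,\qquad\int\lambda^k\,d(\nu_0-\nu_1)=0\quad(1\le k\le\ell). \tag{C.3}$$

**Step 2: two priors.** Take $B=\lceil4n'/\lambda_-\rceil$. Then $B\asymp K\log K$ and $4n'\le B\lambda_-\le5n'$. Under the prior $\Pi_0$, each cell independently receives an intensity $\Lambda_j$ and a type, as follows:

- type 0 and $\Lambda_j\in d\lambda$, with probability $\lambda_-\lambda^{-1}\nu_0(d\lambda)$;
- a uniform random sign and $\Lambda_j\in d\lambda$, with probability $\lambda_-\lambda^{-1}\nu_1(d\lambda)$;
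- type 0 and $\Lambda_j=0$, with the remaining probability.

The prior $\Pi_1$ interchanges $\nu_0$ and $\nu_1$. Set $S=\sum_j\Lambda_j$ and $\pi_j=\Lambda_j/S$, with $\pi$ uniform if $S=0$.

Under either prior, $\mathbb E\Lambda_j=\lambda_-$ and $\mathbb E\Lambda_j^2\le\lambda_-\lambda_+$. Chebyshev's inequality gives $\Pr(S\ge2n')\to1$.

**Step 3: the targets are separated.** Let $\tau_{(j)}\in\{\tau_0,\tau_+,\tau_-\}$ correspond to the type of cell $j$. Then $\theta=(mM/T)\sum_j\pi_j\tau_{(j)}$. Define

$$t_0=a_0\tau_0+a_1\bar\tau,\qquad t_1=a_1\tau_0+a_0\bar\tau .$$

By Lemma C.1 and (C.3), $t_0-t_1\ge\delta/27$.

Under $\Pi_b$, for $b\in\{0,1\}$, the sum $\sum_j\Lambda_j(\tau_{(j)}-t_b)$ has mean zero and variance at most $20\varepsilon_\mu^2n'\lambda_+$. Consequently,

$$\theta=\frac{mM}Tt_b+O_p\Big(\varepsilon_\mu\sqrt{\frac{\log K}{K}}\Big)=\frac{mM}Tt_b+o_p(\delta). \tag{C.4}$$

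The last equality holds because $\varepsilon_e\asymp(K\log K)^{-s_e/d}$ and $s_e<d/2$.

**Step 4: the data laws are close.** First consider an experiment in which cell $j$ produces a Poisson$(\Lambda_j)$ number of independent episodes. Under either prior the cells are independent, and a cell is empty with the same probability under both.

On the event that a given cell produces $r\ge1$ episodes, its two mixture laws differ by

$$\gamma_r\Big\{Q_0^{\otimes r}-\tfrac12\big(Q_+^{\otimes r}+Q_-^{\otimes r}\big)\Big\},\qquad\gamma_r=\lambda_-\int\frac{\exp(-\lambda)\lambda^{r-1}}{r!}\,d(\nu_0-\nu_1).$$

For $r=1$ this difference vanishes, by Lemma C.1. For $r\ge2$, expand $\exp(-\lambda)$ in its power series. All resulting terms have degree at least 1, and those of degree at most $\ell$ vanish by (C.3). The binomial theorem and the bound $k!\ge(k/3)^k$ give

$$\sum_{r\ge2}|\gamma_r|\le\lambda_-\sum_{k>\ell}\frac{(2\lambda_+)^k}{k!}\le\lambda_-\sum_{k>\ell}2^{-k}=\lambda_-2^{-\ell}.$$

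Summing over cells, the total variation distance between the two Poisson experiments is at most $B\lambda_-2^{-\ell}\le5/n'$.

Given the parameters, the total number of episodes is Poisson$(S)$. By Step 2, it is at least $n'$ with probability tending to one. On that event, a uniformly chosen ordered subsample of $n'$ episodes is i.i.d. with cell probabilities $\pi_j$, which is the law of the episodes in the actual trial. The remaining decision points have a fixed law. Hence the total variation distance between the two mixtures of trial distributions tends to zero.

**Step 5: conclusion.** The two centers in (C.4) differ by at least $\delta/54$. Given an estimator $\check\theta$, consider the test that selects the center nearer to $\check\theta$. By Step 4, its two error probabilities sum to at least $1-o(1)$. By (C.4), outside an event of vanishing probability, an error implies $|\check\theta-\theta|\ge\delta/216$. For large $K$, the minimax risk is therefore at least $c\delta\asymp(K\log K)^{-s_+/d}$. ∎

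### D Proofs of the Corollaries

**Corollary 1.** With $T=\lceil n^\gamma\rceil$, we have $K^{-s_+/d}\asymp n^{-\rho}$, where

$$\rho=\max\Big\{\frac{s_+}d,\ \frac{(1+\gamma)s_+}{d+2\underline s}\Big\}.$$

The upper bound in Theorem 2 has no logarithm, and the logarithm in the lower bound cannot offset a power of $n$. So the condition in (i) is $\rho\ge1/2$, which rearranges to the stated one. The condition in (ii) is $\rho\ge(1+\gamma)/2$. Since $\bar s<d/2$, the second entry of the maximum is less than $(1+\gamma)/2$, so this reduces to $s_+/d\ge(1+\gamma)/2$. ∎

**Corollary 2.** Part (i) is Theorem 1 for $N$ participants and one decision point. In that case the construction in Section C.2 has $m=1$ and fixed covariates.

For the upper bound in (ii), use Algorithm 1 with $K'=n$. The observation at the end of Section A gives (B.1) with $K$ replaced by $n$.

For the lower bound, take $m=1$ and $B=n$ in Section C.1, and place participant $i$ at the center of cell $i$ at every decision point. Compare type 0 everywhere with independent uniform signs drawn afresh at each $t$. By Lemma C.1, the data laws coincide and the two means of $\theta_N$ differ by at least $\delta/3\asymp n^{-s_+/d}$. The argument of Section C.2 completes the proof. ∎
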